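# Partial least squares improves on least squares in an explicit ball under normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider partial least squares with a fixed number of components in a linear model with fixed design and independent normal errors of equal variance. We prove that its estimation mean squared error at $\beta$ is at most its value at the origin plus $\|\beta\|^2$. Hence it improves on ordinary least squares whenever $\|\beta\|^2$ is less than its gain at the origin. Examples show that no larger multiple of this gain works for all designs. For prediction at the design points we obtain the corresponding constant to within a factor $6/5$.

## 1. Introduction

Goutis (1996) and de Jong (1995) proved that the vector of partial least squares coefficients is never longer than the ordinary least squares vector. Goutis observed that the estimation mean squared error is therefore reduced when the true coefficients are small, and hoped that the same holds for prediction. He judged it "hard, if not impossible" to say analytically for which parameters the improvement occurs.

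For ridge or principal components regression the question is elementary [see Hoerl and Kennard (1970)]. The shrinkage factors are constants between zero and one, so the variance does not depend on $\beta$ and the squared bias is at most $\|\beta\|^2$. The factors of partial least squares are random, and they can be negative or exceed one [Frank and Friedman (1993); Butler and Denham (2000); Lingjærde and Christophersen (2000)]. Krämer (2007) explains why the linear reasoning does not carry over, and Foschi (2025) notes that the moments of the estimator remain unknown.

In this paper we show that the conclusion of the linear reasoning holds nevertheless. Suppose that the design and the number $a$ of components are fixed, and that the errors are independent $N(0,\sigma^2)$. Write $R(\beta)$ and $V$ for the estimation mean squared errors of partial and ordinary least squares. We prove that
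$$R(\beta)\le R(0)+\|\beta\|^2 \tag{1}$$
and
$$R(\beta)\le 5R(0)+\sum_{i>a}\beta_i^2 , \tag{2}$$
where $\beta_i$ is the coefficient of the $i$th principal component.

The ratio $\delta=R(0)/V$ depends only on $a$ and the design. By (1), there is an improvement throughout the ball $\|\beta\|^2<(1-\delta)V$. For every $a$ and every limiting value of $\delta$ in $(0,1)$, we construct designs for which this radius is asymptotically exact. If $\delta<1/5$, then (2) also gives a cylinder of improvement, in which the first $a$ coefficients are unrestricted. A lower bound on the risk, valid for every design, shows that the largest such ball and cylinder both have squared radius $\{1+O(\sqrt\delta)\}V$ as $\delta\to0$.

Earlier risk bounds have a different purpose. Blazère, Gamboa and Loubes (2014) bound the prediction error by means of orthogonal polynomials, and Cook and Forzani (2019) give asymptotic rates. Castelli, Gannaz and Marteau (2024) give finite sample prediction bounds, which for the unmodified estimator require a strong signal and so exclude a neighborhood of the origin. The closest work in technique is that of Hucker and Reiß (2024). They bound the errors of the equivalent conjugate gradient iteration up to constant factors and derive minimax rates for stopping rules. To our knowledge, the literature contains neither (1) and (2) nor a sharp radius of improvement.

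Section 2 contains the setup and two lemmas. Section 3 proves the risk bounds, Section 4 shows how far they can be improved, and a discussion follows.

## 2. Setup and two comparisons

We observe $y\sim N(X\beta,\sigma^2I)$, where $X$ is a fixed matrix of rank $r$. Ordinary least squares means the solution of minimum norm. Both estimators lie in the row space of $X$, so a component of $\beta$ orthogonal to that space adds the same amount to both estimation risks. We take that component to be zero.

As in Goutis (1996), we may then use the canonical form
$$X=\operatorname{diag}(\lambda_1^{1/2},\dots,\lambda_r^{1/2}),\qquad \lambda_1\ge\dots\ge\lambda_r>0 .$$
The least squares vector $b=X^{-1}y$ has independent coordinates $b_i\sim N(\beta_i,v_i)$, where $v_i=\sigma^2/\lambda_i$. We discard the null event that some $b_i$ vanishes. Throughout, $a\ge1$ is less than the number of distinct $\lambda_i$, since otherwise the two methods coincide.

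Let $\hat\beta_a$ be the partial least squares estimator with $a$ components, and put
$$R(\beta)=E\|\hat\beta_a-\beta\|^2,\qquad M(\beta)=E\|X\hat\beta_a-X\beta\|^2 .$$
The corresponding risks of $b$ are $V=\sum v_i$ and $r\sigma^2$.

The vector $\hat\beta_a$ minimizes the residual sum of squares over the span of $Xy,X^3y,\dots,X^{2a-1}y$ [Helland (1988)]. Its coordinates are therefore $\{1-P(\lambda_i)\}b_i$, where $P$ minimizes $\sum\lambda_ib_i^2P(\lambda_i)^2$ among polynomials of degree at most $a$ with $P(0)=1$. Note that $P$ depends on the data only through the $b_i^2$. We abbreviate $P(\lambda_i)$ to $P_i$, and likewise for other polynomials. The normal equations are
$$\sum_i\lambda_i^2b_i^2P_iq_i=0\qquad\text{whenever }\deg q<a. \tag{3}$$

Thus $P$ is the orthogonal polynomial of degree $a$ for the measure $\mu$ with masses $\lambda_i^2b_i^2$ at the points $\lambda_i$. This connection goes back to Hestenes and Stiefel (1952); see also Phatak and de Hoog (2002). We use two classical consequences [Szegő (1975), Sections 3.3 and 3.4]. First,
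$$P(\lambda)=\prod_{j=1}^a(1-\lambda/\rho_j),\qquad \lambda_r<\rho_1<\dots<\rho_a<\lambda_1 . \tag{4}$$
Second, there are weights $w_j>0$ such that the Gauss quadrature formula $\int h\,d\mu=\sum w_jh(\rho_j)$ holds for every polynomial $h$ of degree at most $2a-1$.

We measure the shrinkage of the coefficients and of the fitted values by
$$D(b)=\|b\|^2-\|\hat\beta_a\|^2,\qquad F(b)=\|y\|^2-\|X\hat\beta_a\|^2=\sum_i\lambda_iP_i^2b_i^2 .$$
Expanding the squares in the risks gives
$$R(\beta)=V-ED+2\sum_i\beta_iE(P_ib_i), \tag{5}$$
$$M(\beta)=r\sigma^2-EF+2\sum_i\lambda_i\beta_iE(P_ib_i). \tag{6}$$

The theorem of Goutis and de Jong states that $D\ge0$. Our first lemma shows that $D$ is also the value of a minimization problem, by the one-sided quadrature argument of Markov and Stieltjes. Call a polynomial $\psi$ *admissible* if
$$\deg\psi\le2a+2,\qquad \psi\ge0\text{ on }[0,\infty),\qquad \psi(0)=1,\qquad \psi'(0)=0 .$$
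An example is
$$\phi(\lambda)=(1+2\tau\lambda)P(\lambda)^2,\qquad\text{where }\tau=-P'(0)=\sum_j1/\rho_j .$$

**LEMMA 1.** *For every admissible $\psi$,*
$$D(b)=\sum_i\phi_ib_i^2\le\sum_i\psi_ib_i^2 .$$

**PROOF.** We have $D=\sum(2P_i-P_i^2)b_i^2$ and
$$\phi-(2P-P^2)=2P\{(1+\tau\lambda)P-1\}.$$
The expression in braces equals $\lambda^2q$ with $\deg q<a$, so (3) gives the equality.

The polynomial $\psi-\phi$ is divisible by $\lambda^2$, and its coefficient of $\lambda^{2a+2}$ is nonnegative. Hence $\psi-\phi=\lambda^2(cP^2+h)$, with $c\ge0$ and $\deg h\le2a-1$. Since $P$ and $\phi$ vanish at the $\rho_j$,
$$\sum_i(\psi_i-\phi_i)b_i^2\ge\int h\,d\mu=\sum_jw_j\psi(\rho_j)/\rho_j^2\ge0 .\qquad\square$$

Neither $P$ nor $1-P$ can vanish at all the $\lambda_i$. So $0<D<\|b\|^2$, and $\delta=R(0)/V$ lies in $(0,1)$. Moreover $D$ and $F$ are minima of linear functions of $(b_1^2,\dots,b_r^2)$, and are therefore concave in these variables.

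The second lemma concerns a single coordinate. Let $z\sim N(\theta,1)$, $u=z^2$ and $s=\theta^2$, and let $\xi\sim N(0,1)$. Define a weighted expectation and a function of $u$ by
$$E^*h=\frac{E\{uh(u)\}}{1+s},\qquad L=(1+s)\frac{\tanh(\theta z)}{\theta z},$$
with $L=1$ if $\theta=0$. The function $L$ is positive, bounded and nonincreasing in $u$. Since $E(z\mid u)=z\tanh(\theta z)$,
$$\theta E\{zh(u)\}=sE^*(Lh),\qquad E^*L=1. \tag{7}$$
Let $\kappa=E^*L^2-1$ be the variance of $L$ under $E^*$.

**LEMMA 2.**

(a) *If $h$ is nonnegative and concave on $(0,\infty)$, then $Eh\{u/(1+s)\}\ge Eh(\xi^2)$.*

(b) *We have $\kappa\le1/5$ and $s\kappa\le1$.*

(c) *If $f$ is bounded and nonnegative and $f(u)/u$ is nonincreasing, then*
$$E^*(Lf)\ge\Big(1-\frac2{s+6}\Big)E^*f .$$

**PROOF.** We may assume $s>0$.

For (a) we use the crossing argument of Karlin and Novikoff (1963). The ratio of the density of $u/(1+s)$ to that of $\xi^2$, at the point $x$, is
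$$\sqrt{1+s}\;e^{-s(1+x)/2}\cosh\sqrt{s(1+s)x}.$$
This ratio is log concave, because $\tanh t/t$ decreases for $t>0$. It is less than one at zero and tends to zero at infinity. Hence it exceeds one exactly on an interval $(x_1,x_2)$ with $0<x_1<x_2<\infty$.

Let $l$ be the affine function that agrees with $h$ at $x_1$ and $x_2$. The product of $h-l$ and the difference of the two densities is nonnegative everywhere. Both variables have mean one, so $l$ has the same expectation under both, and (a) follows.

For (b), we compute $s\kappa=1-(1+s)E\operatorname{sech}^2(\theta z)$. Since $\cosh t\le e^{t^2/2}$,
$$E\operatorname{sech}^2(\theta z)=e^{-s/2}E\operatorname{sech}(\theta\xi)\ge e^{-s/2}(1+s)^{-1/2}.$$
Thus $s\kappa\le1-\sqrt{1+s}\,e^{-s/2}\le1$, which settles $s\ge5$. For $s<5$ it suffices to show that
$$\log(1+s)-s-2\log(1-s/5)\ge0 .$$
The left side vanishes at zero and has derivative $(s-1)(s-2)/\{(1+s)(5-s)\}$. At its only interior local minimum, $s=2$, it equals $\log(25/3)-2>0$.

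For (c), use the probability measure under which $h$ has expectation $E^*(uh)/E^*u$. The nonincreasing functions $L$ and $f(u)/u$ have nonnegative covariance under it, so
$$E^*(Lf)\ge\frac{E^*(Lu)}{E^*u}\,E^*f .$$
The third and fourth moments of $z$ give $E^*(Lu)=s+3$ and $E^*u=(s^2+6s+3)/(1+s)$. Their ratio is $1-2s/(s^2+6s+3)$, which is at least $1-2/(s+6)$. $\square$

Now put
$$s_i=\beta_i^2/v_i,\qquad u_i=b_i^2/v_i,\qquad \tilde b_i=b_i/\sqrt{1+s_i}.$$
By independence and concavity, we can apply Lemma 2(a) to one coordinate at a time. Writing $E_0$ for expectation at $\beta=0$, we obtain
$$ED(\tilde b)\ge E_0D(b)=V-R(0),\qquad EF(\tilde b)\ge E_0F(b)=r\sigma^2-M(0). \tag{8}$$

We write $E_i^*$ and $L_i$ for $E^*$ and $L$ applied to $z=b_i/\sqrt{v_i}$, with the other coordinates held fixed. For functions $h$ of $(b_1^2,\dots,b_r^2)$, the definitions and (7) give
$$E(hb_i^2)=E(h\tilde b_i^2)+\beta_i^2E(E_i^*h),\qquad \beta_iE(hb_i)=\beta_i^2E\{E_i^*(L_ih)\}. \tag{9}$$
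All expectations used below are finite, because $P_i^2b_i^2\le\phi_ib_i^2\le\|b\|^2$.

## 3. The main result

Inequalities (1) and (2) are special cases of the following bound.

**THEOREM 1.** *In the normal model of Section 2, let $g$ be a nonrandom polynomial of degree at most $a+1$ with $g(0)=g'(0)=0$. Then, for every $\beta$,*
$$R(\beta)\le R(0)+\sum_{i=1}^r\big\{(1-g_i)^2\beta_i^2+4g_i^2v_i\big\}. \tag{10}$$
*In particular, (1) and (2) hold. Hence $R(\beta)<V$ whenever*
$$\|\beta\|^2<(1-\delta)V\qquad\text{or}\qquad\sum_{i>a}\beta_i^2<(1-5\delta)V. \tag{11}$$

**PROOF.** We first reduce (10) to an inequality in one coordinate, and then prove that inequality by locating $\lambda_i$ relative to the smallest zero of $P$.

The random polynomial
$$\psi=\phi+2gP+g^2=(P+g)^2+2\tau\lambda P^2$$
is admissible for every $b$. Equation (3) gives $\sum g_iP_ib_i^2=0$. Applying Lemma 1 to $b$ and then to $\tilde b$, we get
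$$D(b)=\sum_i(\psi_i-g_i^2)b_i^2,\qquad \sum_i\psi_i\tilde b_i^2\ge D(\tilde b).$$
By (8) and (9), it follows that
$$ED(b)\ge V-R(0)+\sum_i\beta_i^2E(E_i^*\psi_i)-\sum_ig_i^2(v_i+\beta_i^2).$$

Define
$$m_i=1-E_i^*P_i,\qquad \Gamma_i=1+E_i^*(\phi_i-2L_iP_i).$$
Substituting in (5) and using (9) again,
$$R(\beta)\le R(0)+\sum_i\{(1-g_i)^2\beta_i^2+g_i^2v_i\}-\sum_i\beta_i^2E(\Gamma_i-2g_im_i+g_i^2). \tag{12}$$

We claim that, whatever the nonzero values of the other coordinates,
$$\Gamma_i\ge\frac{s_i}{s_i+3}\,m_i^2 . \tag{13}$$
Since $\beta_i^2=s_iv_i$, the claim implies
$$\beta_i^2(\Gamma_i-2g_im_i+g_i^2)+3g_i^2v_i\ge\frac{v_i\{s_im_i-(s_i+3)g_i\}^2}{s_i+3}\ge0,$$
and then (12) gives (10).

To prove (13), fix $b_j$ for $j\ne i$, and drop the subscript $i$ from $s,u,m,\Gamma,L$ and $E^*$. The $\lambda_j$ with $j\ne i$ take at least $a$ distinct values. Hence $\sum_{j\ne i}\lambda_jb_j^2Q_j^2$ is strictly convex on the polynomials $Q$ of degree at most $a$ with $Q(0)=1$. Its minimum subject to $Q(\lambda_i)=x$ has the form $c_0+c_1(x-\alpha)^2$, with $c_1>0$. Adding the remaining term $\sigma^2ux^2$ and minimizing over $x$ gives
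$$P_i=\frac{\alpha}{1+cu}, \tag{14}$$
where $\alpha$ and $c>0$ do not depend on $u$.

If $\alpha=0$, then $\lambda_i$ is a zero of $P$ for every $u$. Otherwise it is never a zero. As $\rho_1$ is continuous in $u>0$, either $\lambda_i\ge\rho_1$ for all $u>0$, or $\lambda_i<\rho_1$ for all $u>0$.

We need one more estimate. Let $\omega^2$ be the variance of $P_i$ under $E^*$. The Cauchy–Schwarz inequality gives $E^*(LP_i)\le1-m+\omega\sqrt\kappa$. So if $\phi_i\ge kP_i^2$ for all $u$, with a constant $k>0$, then
$$\begin{aligned}\Gamma&\ge m^2+(k-1)(1-m)^2+k\omega^2-2\omega\sqrt\kappa\\&\ge m^2+(k-1)(1-m)^2-\kappa/k .\end{aligned} \tag{15}$$
There are now three cases.

*Case 1: $m\ge3/4$.* We can always take $k=1$ in (15). Lemma 2(b) gives
$$(s+3)\kappa\le8/5<27/16\le3m^2 .$$
Hence $\Gamma\ge m^2-3m^2/(s+3)$, which is (13).

*Case 2: $m<3/4$ and $\lambda_i\ge\rho_1$ for all $u$.* Here $\tau\lambda_i\ge1$, so we can take $k=3$. This gives $\Gamma\ge m^2+1/8-1/15>m^2$.

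*Case 3: $m<3/4$ and $\lambda_i<\rho_1$ for all $u$.* Let $f=1-P_i$ be the shrinkage factor, so that $m=E^*f$. By (4), $0<f<1$ and $f\le\tau\lambda_i$. Therefore
$$1-\phi_i\le1-(1+2f)(1-f)^2=f^2(3-2f)\le\tfrac98f .$$
In (14) we must have $0<\alpha\le1$, so
$$\frac{f(u)}u=\frac{1-\alpha}{u(1+cu)}+\frac c{1+cu}$$
is decreasing. Lemma 2(c) now gives
$$\Gamma=2E^*(Lf)-E^*(1-\phi_i)\ge\Big(\frac78-\frac4{s+6}\Big)m .$$
Since $0<m<3/4$, inequality (13) follows from
$$\frac78-\frac4{s+6}-\frac34\cdot\frac s{s+3}=\frac{s^2-5s+30}{8(s+3)(s+6)}>0 .$$

This proves (10), and taking $g=0$ gives (1). For (2), take
$$g(\lambda)=1-(1+\eta\lambda)\prod_{j=1}^a(1-\lambda/\lambda_j),\qquad \eta=\sum_{j=1}^a1/\lambda_j .$$
Then $g(0)=g'(0)=0$, and $g_i=1$ for $i\le a$. For $i>a$ the product at $\lambda_i$ lies between $0$ and $e^{-\eta\lambda_i}$, so $0\le g_i\le1$. The polynomial $(1-g)^2$ is admissible, and Lemma 1 gives
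$$V-R(0)=E_0D\le\sum_i(1-g_i)^2v_i\le V-\sum_ig_i^2v_i .$$
Thus $\sum g_i^2v_i\le R(0)$, and (10) yields (2). The conditions (11) follow from (1) and (2). $\square$

The same comparison gives a ball of improvement for prediction.

**THEOREM 2.** *In the normal model of Section 2, for every $\beta$,*
$$M(\beta)\le M(0)+\tfrac65\|X\beta\|^2 .$$
*Hence $M(\beta)<r\sigma^2$ whenever $\|X\beta\|^2<\frac56\{r\sigma^2-M(0)\}$.*

**PROOF.** The minimizing property that defines $F$ gives $\sum\lambda_iP_i^2\tilde b_i^2\ge F(\tilde b)$. By (6), (8) and (9),
$$M(\beta)\le M(0)+\sum_i\lambda_i\beta_i^2\,E\{E_i^*(2L_iP_i-P_i^2)\}.$$
Now $2L_iP_i-P_i^2\le L_i^2$, and $E_i^*L_i^2\le6/5$ by Lemma 2(b). $\square$

## 4. Limits of the improvement

We begin with a lower bound on the risk that applies to every design.

**THEOREM 3.** *In the normal model of Section 2, suppose that $|\beta_i|=t\sqrt{v_i}$ for all $i$, so that $\|\beta\|^2=t^2V$. Then*
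$$\sqrt{R(\beta)/V}\ge t-\sqrt{\delta(1+t^2)} .$$
*In particular, $R(\beta)\ge V$ if*
$$t\ge t_\delta=\frac{1+\sqrt{2\delta-\delta^2}}{1-\delta}.$$

**PROOF.** Here $b=\sqrt{1+t^2}\,\tilde b$, so $D(b)=(1+t^2)D(\tilde b)$. By (8),
$$E\|\hat\beta_a\|^2=(1+t^2)\{V-ED(\tilde b)\}\le(1+t^2)\delta V .$$
The triangle inequality in mean square gives the first assertion. For the second, $t_\delta>1$ is the larger root of $(t-1)^2=\delta(1+t^2)$. $\square$

Consider the largest open ball $\|\beta\|^2<A$ and the largest open cylinder $\sum_{i>a}\beta_i^2<C$ on which partial least squares has the smaller estimation risk. Theorems 1 and 3 give
$$1-\delta\le A/V\le t_\delta^2,\qquad 1-5\delta\le C/V\le t_\delta^2 . \tag{16}$$
Both ratios are therefore $1+O(\sqrt\delta)$ as $\delta\to0$, uniformly in the design and in $a$. The next result shows that the lower bound on $A$ is sharp over the whole range of $\delta$.

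**THEOREM 4.** *Fix $a\ge1$ and $\delta_0\in(0,1)$. There is a sequence of designs in the normal model with $\delta\to\delta_0$ and with the following property. For every fixed $t\ge0$, the vector $\beta=(0,\dots,0,t\sqrt{v_r})$ satisfies*
$$\frac{\|\beta\|^2}V\to t^2(1-\delta_0),\qquad \frac{R(\beta)}V\to\delta_0+t^2(1-\delta_0),\qquad M(\beta)-r\sigma^2\to(t^2-1)\sigma^2 .$$
*Consequently $A/V\to1-\delta_0$. Neither the coefficient of $\|\beta\|^2$ in (1) nor the coefficient $6/5$ in Theorem 2 can be replaced by a number less than one.*

**PROOF.** Take $\sigma=1$, let $H=\sum_{j\le a}1/j$, and choose $c>0$ with $H/(H+c)=\delta_0$. For large $k$, let the eigenvalues be $1,\dots,a$, each repeated $k$ times, together with $\lambda_r=1/(ck)<1$. Then
$$V=k(H+c),\qquad \|\beta\|^2=ckt^2,\qquad y_r\sim N(t,1).$$

Comparing $P$ with $Q(\lambda)=\prod_{j\le a}(1-\lambda/j)$ gives $F\le y_r^2$. Hence $P(j)^2U_j\le y_r^2$, where $U_j\sim\chi_k^2$ is the sum of the $y_i^2$ with $\lambda_i=j$. As $k\to\infty$, therefore, $P(j)\to0$ in probability for $j=1,\dots,a$.

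Since $P(0)=1$, the coefficients of $P$ converge in probability to those of $Q$, and so $P_r\to1$ in probability. By (4) we have $0<P_r<1$, and thus $(1-P_r)y_r\to0$ in mean square. The last coordinate contributes
$$ck\,E\{(1-P_r)y_r-t\}^2=ckt^2+o(k)$$
to $R(\beta)$.

In the other coordinates, the squared distance between $\hat\beta_a$ and $b$ is at most $F\le y_r^2$, because their eigenvalues are at least one. They contribute $kH+O(\sqrt k)$. This gives the limit of $R(\beta)/V$, and the case $t=0$ gives $\delta\to\delta_0$.

Finally, $P_r^2y_r^2\le F\le y_r^2$ implies $EF\to1+t^2$, while $2tE(P_ry_r)\to2t^2$. The limit for $M$ follows from (6). For every $t>1$ we eventually have $R(\beta)>V$, which together with (16) gives the limit of $A/V$. The assertions about the two coefficients follow by comparing any $t>0$ with $t=0$. $\square$

One might hope for a simpler rule, under which partial least squares improves whenever all coefficients are below some fixed fraction of their standard errors. There is no such fraction.

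**THEOREM 5.** *For every $a\ge1$ and $t>0$, there are a design in the normal model with $r=a+1$ and a vector $\beta$ with $\|X\beta\|=t\sigma$ such that*
$$R(\beta)>V\qquad\text{and}\qquad M(\beta)>r\sigma^2 .$$
*The only nonzero coordinate of $\beta$ is the first or the second.*

**PROOF.** Take $\sigma=1$, fix $\lambda_2>\dots>\lambda_r>0$, and let $\lambda_1=\lambda_2+\varepsilon$ with $\varepsilon>0$. By Lagrange interpolation, the only constraint on the values of $P$ at the eigenvalues is
$$\sum_j\ell_jP_j=1,\qquad \ell_j=\prod_{k\ne j}\frac{\lambda_k}{\lambda_k-\lambda_j}.$$
Minimizing $\sum P_j^2y_j^2$ under this constraint gives
$$F=\Big(\sum_j\ell_j^2/y_j^2\Big)^{-1},\qquad P_j=F\ell_j/y_j^2 .$$

As $\varepsilon\to0$, we have $|\ell_1|\to\infty$ and $\ell_1/\ell_2\to-1$, and the other $\ell_j$ stay bounded. Choose $i\in\{1,2\}$ with $\ell_i>0$. Put $\beta_i=t/\sqrt{\lambda_i}$ and set the other coordinates to zero. Neither $i$ nor the distribution of $y$ depends on $\varepsilon$.

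The variable $\ell_iP_i$ lies in $(0,1)$ and tends to $y_i^{-2}/(y_1^{-2}+y_2^{-2})$. By (9) and bounded convergence, $\ell_i\beta_iE(P_ib_i)$ has a positive limit. So the last terms of (5) and (6) are positive and of exact order $1/\ell_i$.

On the other hand, $F\le y_i^2/\ell_i^2$, and Lemma 1 with $\tau\le a/\lambda_r$ gives $D\le(2a+1)F/\lambda_r$. Hence $ED$ and $EF$ are $O(1/\ell_i^2)$. Both inequalities follow for small $\varepsilon$. $\square$

When $a\ge2$, this example has $\sum_{i>a}\beta_i^2=0$ and $R(\beta)>V>R(0)$. Thus a cylinder of improvement need not exist without a condition on the design, and the factor 5 in (2) cannot be replaced by 1.

## 5. Discussion

The regions (11) depend on $V$, which is explicit, and on $\delta$, which does not involve the observed responses. To evaluate $\delta$ one runs partial least squares on pure noise and averages $\|\hat\beta_a\|^2/V$. Since $E_0\|b\|^4\le3V^2$, an average of $N$ runs has standard error at most $\sqrt{3/N}$ for every design.

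Small values of $\delta$ arise with highly collinear data. Let $\lambda_1>\lambda_2>\cdots$ be a fixed positive summable sequence, keep $a$ fixed, and let $r\to\infty$. At $\beta=0$ the sums $\sum_i\lambda_i^ky_i^2$, $1\le k\le2a$, converge almost surely. The quantity $\|\hat\beta_a\|^2$ is a rational function of these sums, whose denominator is a power of a Gram determinant with positive limit. It therefore has a finite limit, while $V\to\infty$. The fourth moment bound gives uniform integrability, so $\delta\to0$. For these designs, (16) determines both radii asymptotically.

Inequality (1) cannot be deduced from the shrinkage of lengths alone, since that holds for every error distribution. Take $a=1$ and $(\lambda_1,\lambda_2)=(1,\varepsilon)$, and let the errors be independent and equal to $\pm1$ with probability $1/2$ each. The estimator is
$$\frac{y_1^2+\varepsilon y_2^2}{y_1^2+\varepsilon^2y_2^2}\,\big(y_1,\sqrt\varepsilon\,y_2\big),$$
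so $R(0)\to1$ as $\varepsilon\to0$. At $\beta=(1,0)$ we have $y_1=0$ with probability $1/2$, and hence $R(\beta)\ge1/(2\varepsilon)$. For these errors, (1) fails even if its right side is multiplied by any fixed constant.

Some questions remain. The best coefficient in Theorem 2 lies between $1$ and $6/5$, and we have not determined it. We do not claim that the constants 4 in (10) and 5 in (2) are the best possible. Finally, the proofs use the concavity of $D$ and $F$ for a fixed $a$, so they do not cover a number of components chosen from the responses.
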